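# A Sharp Threshold in Data-Driven Tuning of Step-Size Schedules for Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of tasks needed to learn a step-size schedule for $H$ iterations of gradient descent. Each task has an $L$-smooth convex objective, in any dimension, and a Lipschitz validation loss. All $H$ step sizes are free hyperparameters in $[0,a/L]$. Existing arguments give bounds that are at least linear in $H$. We determine the dependence on $H$ for every $a>0$: at a fixed small accuracy, the sample complexity is $\Theta(\log\log H)$ if $a\le 2$ and $\Theta(H^2)$ if $a>2$. For $a\ne2$ our bounds are also tight in the accuracy $\epsilon$, up to a factor $\log^3(1/\epsilon)$. The upper bounds for $a\le2$ use a noisy version of gradient descent whose runs, once the noise is fixed, have very short approximate descriptions. The quadratic lower bound already holds for one-dimensional Huber objectives.

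## 1 Introduction

The learning-rate schedule controls both how fast a gradient method makes progress and which model it returns. When many related problems must be solved, it is natural to fit the schedule on past problems and reuse it on new ones. A schedule for $H$ iterations has $H$ entries, and $H$ is often much larger than the number of past problems. It is therefore important to know when a fitted schedule generalizes.

Gupta and Roughgarden (2017) formulated step-size selection as a statistical learning problem, and obtained a complexity term nearly linear in $H$ for a single step size. For piecewise polynomial objectives, unrolling the iteration bounds the pseudo-dimension by roughly the number of hyperparameters times the number of iterations (Sharma, 2025; Goyal et al., 2026). For a full schedule this is $\tilde O(H^2)$. On $L$-smooth convex objectives with steps at most $2/L$, a routine Lipschitz covering gives $O(H\log H)$. To our knowledge, neither a sublinear upper bound nor a matching lower bound was known.

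In this work, we settle the dependence on $H$ for smooth convex objectives. Our use of noise resembles the approach of Goyal et al. (2026). They add noise to gradient descent, and treat that noise as a fixed input so that the possible behaviors of the unrolled run can be counted. Their noise is Gaussian and is part of the algorithm. Ours points along the gradient and appears only in the analysis. We choose it so that it barely moves the output, while fixing it reduces the run to a few steps from a finite grid followed by gradient flow.

Formally, we consider the updates
$$w_k=w_{k-1}-\eta_k\nabla f(w_{k-1}),\qquad \eta_k\in[0,a/L],\quad k=1,\dots,H,$$
and seek a schedule whose expected validation loss is within $\epsilon$ of the best. For fixed $a$, large $H$ and a small constant failure probability, we prove the following bounds on the number of tasks.

| Step cap | Upper bound | Lower bound |
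|---|---|---|
| $a<2$ | $O\big((\log\log H+\log^3(1/\epsilon))/\epsilon^2\big)$ | $\Omega(\log\log H/\epsilon^2)$ |
| $a=2$ | $\mathrm{poly}(1/\epsilon)\cdot\log\log H$ | $\Omega(\log\log H/\epsilon^2)$ |
| $a>2$ | $O(H^2/\epsilon^2)$ | $\Omega(H^2/\epsilon^2)$ |

Section 2 collects background and Section 3 defines the problem. Section 4 introduces the noisy iteration. Section 5 gives the sample complexity bounds, with the upper bound for $a=2$ proved in Appendix A.

### 1.1 Summary of Contributions and Technical Novelty

1. **Compressing a schedule with noise.** We round the steps at random to a grid that becomes coarser as the run proceeds. For $a<2$ this gives a cover of logarithmic size $\tilde O(u^{-2})+\log\log H$ at scale $u$ (Theorem 4.3). The bound is free of the dimension and requires neither strong convexity nor algebraic structure.

2. **Tight bounds for stable schedules.** For every $a\le2$, the dependence on $H$ is $\Theta(\log\log H)$ (Theorems 5.2–5.4). The lower bound uses only constant schedules. At fixed accuracy, learning all $H$ step sizes therefore costs the same, up to a constant factor, as learning one.

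3. **Tight bounds for long steps.** For every $a>2$, the sample complexity is $\Theta((H^2+\log(1/\delta))/\epsilon^2)$ (Theorem 5.6). The construction also shows that the product of the number of hyperparameters and the number of iterations, which appears in earlier upper bounds, can be attained on convex scalar problems (Theorem 5.5).

### 1.2 Related Work

Our problem belongs to data-driven algorithm design (Gupta and Roughgarden, 2017; Balcan, 2020). Jiao et al. (2024) extend the step-size analysis to another cost measure and to conjugate gradient methods, and Wang et al. (2021) study learning a step size for quadratic objectives. The closest results are those of Sharma (2025), who treats schedules and allows non-convex objectives, and Goyal et al. (2026), who tune a regularizer and a constant step size for Langevin updates. Both give upper bounds by counting sign patterns, in the tradition of Goldberg and Jerrum (1995).

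Tight bounds are available for some tuning problems in which training is solved exactly (Balcan et al., 2023; Nguyen and Nguyen, 2026), so that no horizon appears. Blum et al. (2021) give sublinear polynomial bounds for monotone cooling schedules in simulated annealing. Steps longer than $2/L$ are of interest because they can accelerate gradient descent (Grimmer, 2024; Altschuler and Parrilo, 2023). Sambharya and Stellato (2024) learn step-size sequences from data.

Several of our tools have classical origins. Building a cover by unbiased random rounding is Maurey's empirical method (Pisier, 1981), which we apply to a nonlinear iteration. Comparisons between variable-step schemes and flows go back to Kobayashi (1975). The trajectory in Theorem 5.4 is a finite, quantitative relative of the infinite-dimensional examples of Baillon (1978) and Hundal (2004); see also the path-length bounds of Gupta et al. (2021). Theorem 5.5 follows the bit-extraction strategy for neural network lower bounds (Bartlett et al., 1998; Koiran and Sontag, 1998). It is also known that large steps can make gradient descent chaotic (Kong and Tao, 2020).

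## 2 Background

Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

### 2.1 Uniform Convergence and Minimax Lower Bounds

Let $\mathcal G$ be a class of functions with values in $[0,1]$. Let $N_T(u)$ be its covering number at radius $u$ in root-mean-square distance on $T$ points, maximized over the points. The centers need not belong to $\mathcal G$. The following standard bound combines symmetrization, McDiarmid's inequality and the truncated Dudley integral (see, for example, Srebro et al., 2010).

**Theorem 2.1.** For $\alpha,\delta\in(0,1)$ and i.i.d. $Z_1,\dots,Z_T$, with probability at least $1-\delta$,
$$\sup_{\phi\in\mathcal G}\Big|\frac1T\sum_t\phi(Z_t)-\mathbb E\phi\Big|\le C\left(\alpha+\int_\alpha^1\sqrt{\frac{1+\log N_T(u)}T}\,du+\sqrt{\frac{\log(2/\delta)}T}\right).$$

**Theorem 2.2** (Anthony and Bartlett, 1999, Theorem 5.2). Let $\epsilon,\delta<1/64$. Suppose that, for every distribution on $[n]\times\{\pm1\}$, a learner returns with probability at least $1-\delta$ a classifier whose error exceeds the smallest possible error by less than $\epsilon$. Then it uses at least $c(n+\log(1/\delta))/\epsilon^2$ examples.

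### 2.2 Gradient Descent and Gradient Flow

Let $f:\mathbb R^d\to\mathbb R$ be convex with a $1$-Lipschitz gradient and a minimizer $w^*$. For all $x,y$ (Nesterov, 2018, Theorem 2.1.5),
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2, \tag{1}$$
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2. \tag{2}$$
Write $\Delta(w)=f(w)-f(w^*)$, $G_\eta(w)=w-\eta\nabla f(w)$ and $\chi(\eta)=\eta(2-\eta)$. By (1), $\|\nabla f(w)\|^2\le2\Delta(w)$. By (2), for every $\eta\ge0$,
$$\|G_\eta(x)-G_\eta(y)\|^2\le\|x-y\|^2-\chi(\eta)\|\nabla f(x)-\nabla f(y)\|^2. \tag{3}$$

The next two lemmas are standard in substance (see Brézis, 1973, for the flow). We prove them in the form we need.

**Lemma 2.3.** Let $\|w_0-w^*\|\le1$ and $w_k=G_{\eta_k}(w_{k-1})$ with $\eta_k\in[0,2]$. Put $g_k=\nabla f(w_k)$, $\Delta_k=\Delta(w_k)$ and $S_k=\sum_{i\le k}\chi(\eta_i)$.

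(a) Each $G_{\eta_k}$ is nonexpansive. Both $\|w_k-w^*\|$ and $\|g_k\|$ are non-increasing and at most $1$.

(b) $\Delta_0\le1/2$ and $\chi(\eta_k)\|g_{k-1}\|^2\le2(\Delta_{k-1}-\Delta_k)$.

(c) $S_k\Delta_k\le1$ and $\sum_k(1+S_{k-1})\chi(\eta_k)\|g_{k-1}\|^2\le3$.

*Proof.* For (a), apply (3) to the pairs $(w_{k-1},w^*)$ and $(w_{k-1},w_k)$. Part (b) follows from the quadratic upper bound on a smooth function.

For (c), inequality (1) and $\|g_{k-1}\|^2\le2\Delta_{k-1}$ give
$$\|w_k-w^*\|^2-\|w_{k-1}-w^*\|^2\le-2\eta_k\Delta_{k-1}+\eta_k(\eta_k-1)\|g_{k-1}\|^2\le-\chi(\eta_k)\Delta_{k-1}.$$
Hence $\sum_k\chi(\eta_k)\Delta_{k-1}\le1$. Since $\Delta_k$ is non-increasing, $S_k\Delta_k\le1$. By (b) and summation by parts, the sum in (c) is at most $2\Delta_0+2\sum_k\chi(\eta_k)\Delta_k\le3$. ∎

**Lemma 2.4.** Let $\dot y=-\nabla f(y)$ with $\|y(0)-w^*\|\le1$, and put $v=\nabla f(y)$. The flow is nonexpansive in $y(0)$, and $\|\dot v\|^2\le-\frac12\frac{d}{d\tau}\|v\|^2$ almost everywhere. Moreover,
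$$\int_0^\infty\|v\|^2d\tau\le\Delta(y(0)),\qquad\int_0^\infty\tau\|v\|^2d\tau\le\frac12,\qquad\|y(\tau)-y(\tau')\|\le2\Big|\log\frac{1+\tau}{1+\tau'}\Big|.$$

*Proof.* Nonexpansiveness follows from (2). The function $v$ is Lipschitz, and (2) gives $\|\dot v\|^2\le\langle\dot v,\dot y\rangle=-\langle\dot v,v\rangle$. In particular, $\|v\|$ is non-increasing.

We have $\frac d{d\tau}\Delta(y)=-\|v\|^2$ and $\frac d{d\tau}\frac12\|y-w^*\|^2\le-\Delta(y)$. These give the two integral bounds, the second after integration by parts. Monotonicity of $\|v\|$ then yields $\|v(\tau)\|\le\min\{1,1/\tau\}\le2/(1+\tau)$. Integrating proves the last claim. ∎

## 3 Problem Setting and Notation

A *task* is a triple $P=(f,w_0,\ell)$ in some dimension $d$, which may vary between tasks. The objective $f:\mathbb R^d\to\mathbb R$ is convex, has a $1$-Lipschitz gradient, and has a minimizer $w^*$ with $\|w_0-w^*\|\le1$. The validation loss $\ell:\mathbb R^d\to[0,1]$ is $1$-Lipschitz.

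These constants fix the units. For $L$-smooth objectives, initial distance $D$ and $\Lambda$-Lipschitz validation losses, steps are measured in units of $1/L$ and losses in units of $\Lambda D$.

A *schedule* is a vector $\eta\in[0,a]^H$, where $H\ge16$. Its loss on $P$ is $l(\eta,P)=\ell(w_H)$, with $w_k=G_{\eta_k}(w_{k-1})$. The validation loss class is
$$\mathcal L_{H,a}=\{l(\eta,\cdot):\eta\in[0,a]^H\}.$$
The loss is continuous in $\eta$, so suprema over schedules are measurable and minima are attained.

A learner maps $T$ tasks, drawn i.i.d. from an unknown distribution $\mathcal D$, to a schedule $\hat\eta\in[0,a]^H$. The *sample complexity* $T^*(H,a,\epsilon,\delta)$ is the least $T$ for which some learner, for every $\mathcal D$, satisfies with probability at least $1-\delta$
$$\mathbb E_{P\sim\mathcal D}\,l(\hat\eta,P)\le\min_{\eta\in[0,a]^H}\mathbb E_{P\sim\mathcal D}\,l(\eta,P)+\epsilon.$$
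We assume $\epsilon,\delta\le2^{-9}$ throughout. All our upper bounds are proved by uniform convergence, so they are achieved by empirical risk minimization.

## 4 Gradient Descent with Noisy Steps

Replacing $\eta_k$ by a random step $\tilde\eta_k$ with conditional mean $\eta_k$ gives the iteration
$$\tilde w_k=\tilde w_{k-1}-\eta_k\nabla f(\tilde w_{k-1})+\xi_k,\qquad\xi_k=(\eta_k-\tilde\eta_k)\nabla f(\tilde w_{k-1}),$$
with $\tilde w_0=w_0$. This is gradient descent with the original schedule and centered noise. We write $\tilde g_k=\nabla f(\tilde w_k)$. Although the iteration is nonlinear, its errors add only in variance.

**Lemma 4.1.** Let $\eta\in[0,2]^H$. Suppose that, given the earlier random steps, $\tilde\eta_k\in[0,2]$ has mean $\eta_k$ and variance $V_k$. Then
$$\mathbb E\|\tilde w_H-w_H\|^2\le\sum_{k=1}^H\mathbb E\big[V_k\|\tilde g_{k-1}\|^2\big].$$

*Proof.* We have $\tilde w_k-w_k=[G_{\eta_k}(\tilde w_{k-1})-G_{\eta_k}(w_{k-1})]+\xi_k$. The bracket is determined by the past and has norm at most $\|\tilde w_{k-1}-w_{k-1}\|$. The noise has conditional mean zero and conditional second moment $V_k\|\tilde g_{k-1}\|^2$. Expand the square and sum over $k$. ∎

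For the rest of this section, let $1\le a<2$ and $\gamma=2-a$, so that $\chi(\eta)\ge\gamma\eta$ on $[0,a]$. Once the objective is small, the remaining steps matter only through their sum.

**Lemma 4.2.** Run gradient descent with steps in $[0,a]$ and the gradient flow $y$ from the same point $w_0$. With $\tau_k=\sum_{i\le k}\eta_i$,
$$\|w_k-y(\tau_k)\|^2\le\frac{4\Delta(w_0)}{3\gamma}.$$

*Proof.* Interpolate the iterates by $x(\tau_{i-1}+s)=w_{i-1}-sg$ for $0\le s\le\eta_i$, where $g=g_{i-1}$. With $v=\nabla f(y)$, inequality (2) gives
$$\frac d{d\tau}\frac12\|x-y\|^2=-\langle g-v,w_{i-1}-y\rangle+s\langle g-v,g\rangle\le-\|g-v\|^2+s\|g-v\|\|g\|\le\frac{s^2}4\|g\|^2.$$
Thus $\|w_k-y(\tau_k)\|^2\le\frac16\sum_i\eta_i^3\|g_{i-1}\|^2$. Now use $\eta_i^2\le4$ and the descent inequality in Lemma 2.3(b), which gives $\sum_i\eta_i\|g_{i-1}\|^2\le2\Delta(w_0)/\gamma$. ∎

Algorithm 1 combines the two lemmas. It converts a schedule into a short random program without looking at any task.

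> **Algorithm 1: Random compression of a schedule**
>
> **Input:** a schedule $\eta\in[0,a]^H$ and a resolution $\rho\in(0,1]$.
>
> **Step 1: Add noise.** Set $\tilde\tau_0=0$. For $k=1,\dots,H$:
> - Let $\kappa_k$ be the largest number $a2^{-j}$, $j=0,1,\dots$, that is at most $\rho(1+\tilde\tau_{k-1})$.
> - Round $\eta_k$ at random to an adjacent multiple $\tilde\eta_k$ of $\kappa_k$, with conditional mean $\eta_k$.
> - Set $\tilde\tau_k=\tilde\tau_{k-1}+\tilde\eta_k$.
>
> **Step 2: Shorten the run.** The *head* is the shortest prefix of $\tilde\eta$ with sum at least $1/\rho$, or all of $\tilde\eta$ if there is none. Delete its zero steps. Let $t$ be the sum of the steps after the head. Let $t'\le t$ be the largest number for which $\log(1+t')$ is a multiple of $\sqrt\rho$.
>
> **Output:** the program that takes the steps of the head and then follows the gradient flow for time $t'$.

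**Theorem 4.3.** For $1\le a<2$, every $T$ and every $u\in(0,1]$, the class $\mathcal L_{H,a}$ satisfies
$$\log N_T(u)\le\frac C{\gamma^2u^2}\log\frac2{\gamma u}+\log\log H.$$

*Proof.* Run Algorithm 1 with $\rho=(\gamma u/5)^2$.

*Error on one task.* Since $a$ is a multiple of every $\kappa_k$, the rounded steps lie in $[0,a]$. If $b\le\eta_k\le b+\kappa_k$ are the adjacent multiples, then
$$V_k=(\eta_k-b)(b+\kappa_k-\eta_k)\le\kappa_k\eta_k.$$
Apply Lemma 4.1 and use that $\tilde\eta_k$ has conditional mean $\eta_k$. Lemma 2.3(c), applied to each outcome of $\tilde\eta$, then gives
$$\mathbb E\|\tilde w_H-w_H\|^2\le\rho\,\mathbb E\sum_k(1+\tilde\tau_{k-1})\tilde\eta_k\|\tilde g_{k-1}\|^2\le\frac{3\rho}{\gamma^2}.$$

If any steps follow the head, then $\Delta\le\rho/\gamma$ at the end of the head, by Lemma 2.3(c). By Lemma 4.2, replacing those steps with the flow moves the output by at most $\sqrt{4\rho/3}/\gamma$. By Lemma 2.4, replacing $t$ with $t'$ moves it by at most $2\sqrt\rho$. The output $\hat w$ of the program therefore satisfies
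$$\big(\mathbb E\|\hat w-w_H\|^2\big)^{1/2}\le\big(\sqrt3+\sqrt{4/3}+2\big)\frac{\sqrt\rho}\gamma\le u.$$

*Fixing the noise.* Given $T$ tasks, run the same random program on all of them. The validation losses are $1$-Lipschitz, so the squared error in loss, averaged over the tasks, has expectation at most $u^2$. Some outcome of the noise attains this bound. Hence the possible programs form a cover at radius $u$.

*Counting programs.* Consider a nonzero step of the head, taken at elapsed time $\tau<1/\rho$. Its mesh $\kappa$ is at least $\rho(1+\tau)/2$, because $\rho(1+\tau)\le2\le2a$. The step equals $n\kappa$ for a positive integer $n$ with $n\rho/2\le n\kappa\le2$. It multiplies $1+\tau$ by at least $1+n\rho/2\ge e^{n\rho/4}$.

At the end of the head, $1+\tau\le3+1/\rho$. The integers $n$ therefore sum to at most
$$m=\frac4\rho\log\Big(3+\frac1\rho\Big).$$
Their sequence determines the head, and there are at most $2^m$ sequences of positive integers with sum at most $m$. Finally, $t\le2H$, so $t'$ takes at most $1+\rho^{-1/2}\log(1+2H)$ values. Multiplying the two counts proves the theorem. ∎

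The horizon enters this proof only through the single number $t'$. The same argument gives a structural statement.

**Remark 4.4** (On the form of good schedules). Lemma 4.2 also lets us replace the steps after the head by equal steps with the same sum, and the averaging argument applies to any distribution of tasks. Thus, for fixed $a\in[1,2)$, every distribution has an $\epsilon$-optimal schedule consisting of $O(\epsilon^{-2}\log(1/\epsilon))$ free steps followed by a constant step size.

## 5 Generalization Guarantees

We treat stable schedules first and long steps second. Both lower bounds use the following reduction.

A *probe* is a triple $(f,w_0,q)$, where $f$ and $w_0$ are as in a task and $q$ is a real-valued $1$-Lipschitz function. A set of schedules *shatters* $n$ probes if, for every $\sigma\in\{\pm1\}^n$, one of the schedules satisfies $\sigma_iq_i(w_H^i)\ge1/4$ for all $i$. Here $w_H^i$ is the final iterate on probe $i$.

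**Lemma 5.1.** If $[0,a]^H$ shatters $n\ge1$ probes, then $T^*\ge c(n+\log(1/\delta))/\epsilon^2$.

*Proof.* Let $\bar q_i$ be $q_i$ clipped to $[-1/4,1/4]$. Map a labeled example $(i,y)$ to the task with the objective and initial point of probe $i$ and validation loss $\frac12-y\bar q_i$.

For a distribution of labeled examples, put $b_i=\Pr(i,+1)-\Pr(i,-1)$. The expected loss of a schedule is $\frac12-\sum_ib_i\bar q_i(w_H^i)$. By shattering, its minimum is $\frac12-\frac14\sum_i|b_i|$.

Consider the classifier $i\mapsto\operatorname{sign}\bar q_i(w_H^i)$, with ties broken arbitrarily. An index where it disagrees with $\operatorname{sign}b_i$ contributes $|b_i|$ to its excess error and at least $|b_i|/4$ to the excess loss of the schedule. An $\epsilon$-optimal schedule thus gives a classifier with excess error at most $4\epsilon$. Apply Theorem 2.2 with accuracy $5\epsilon$. ∎

### 5.1 Hyperparameter Generalization for Stable Schedules

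**Theorem 5.2.** Let $0<a<2$ and $\gamma=\min\{1,2-a\}$. Then
$$T^*(H,a,\epsilon,\delta)\le\frac C{\epsilon^2}\left(\log\log H+\frac1{\gamma^2}\log^3\frac2{\gamma\epsilon}+\log\frac1\delta\right).$$

*Proof.* Uniform convergence passes to subclasses, so we may assume $a\ge1$. Take $\alpha=c\epsilon$ in Theorem 2.1. By Theorem 4.3,
$$\int_\alpha^1\sqrt{1+\log N_T(u)}\,du\le C\left(\sqrt{\log\log H}+\frac1\gamma\log^{3/2}\frac2{\gamma\epsilon}\right).$$
For the stated $T$, with probability at least $1-\delta$, all empirical losses are within $\epsilon/2$ of their expectations. An empirical minimizer is then $\epsilon$-optimal. ∎

At $a=2$ the iterates can oscillate forever, and the bound above degenerates. The dependence on the horizon nevertheless stays the same.

**Theorem 5.3.**
$$T^*(H,2,\epsilon,\delta)\le C\left(\frac{\log\log H+\log(1/\epsilon)}{\epsilon^{12}}+\frac{\log(1/\delta)}{\epsilon^2}\right).$$

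*Proof.* See Appendix A. ∎

We next show that the term $\log\log H$ is necessary.

**Theorem 5.4.** For every $a>0$ and all $H\ge H_0(a)$, the constant schedules in $[0,a]^H$ shatter $n=\lfloor\frac13\log_2\log H\rfloor$ probes. Consequently,
$$T^*(H,a,\epsilon,\delta)\ge c\,\frac{\log\log H+\log(1/\delta)}{\epsilon^2}.$$

*Proof.* We construct one objective on which gradient descent passes near $K=2^n$ orthonormal vectors in turn. Let $e_0,\dots,e_K$ be the standard basis of $\mathbb R^{K+1}$. Set
$$m=10K,\qquad\theta=\frac\pi{2m},\qquad N=Km,\qquad R=100N.$$

*The path.* Let $u_0=e_0$. For $i=jm+r$ with $0\le j<K$ and $1\le r\le m$, define
$$u_i=\cos(r\theta)e_j+\sin(r\theta)e_{j+1},\qquad\nu_i=\sin(r\theta)e_j-\cos(r\theta)e_{j+1}.$$
Then $\langle\nu_i,u_i\rangle=0$ and $u_{i-1}=\cos\theta\,u_i+\sin\theta\,\nu_i$. Also,
$$\langle\nu_i,u_{i'}\rangle\le0\qquad\text{for all }i'\ge i. \tag{4}$$
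Indeed, if $i'=jm+r'$ with $r\le r'\le m$, the inner product is $\sin((r-r')\theta)\le0$. For larger $i'$, the vector $u_{i'}$ has zero $e_j$-coordinate and nonnegative $e_{j+1}$-coordinate.

Put $z_i=(\cos\theta)^iu_i$. Then $z_{i-1}-z_i$ is a multiple of $\nu_i$ with coefficient in $[0,1]$. Since $(\cos\theta)^N\ge1-N\theta^2/2\ge7/8$, we have $\|z_{jm}-e_j\|\le1/8$ for all $j$.

*The objective.* Let
$$f_i(w)=\frac12\sum_{r=1}^iR^{-2r}\max\{\langle\nu_r,w\rangle,0\}^2,\qquad f=f_N,\qquad w_0=e_0.$$
Every $f_i$ is convex, has a $1$-Lipschitz gradient, and is minimized at $0$.

Put $t_i=R^{2i+1}$. Fix $j\in[K]$ and use the constant step $\eta=t_{jm}/H$. Since $\log t_N=O((\log H)^{2/3}\log\log H)$, we have $\eta\le\min\{a,1\}$ for large $H$. Let $k_0=0$ and $k_i=\lceil t_i/\eta\rceil$ for $1\le i\le jm$, so that $k_{jm}=H$. Phase $i$ consists of steps $k_{i-1}+1,\dots,k_i$. These steps sum to a number in $[t_i/2,2t_i]$.

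*Following the path.* First run phase $i$ on $f_i$, starting from $z_{i-1}$. By (4), only the last term of $f_i$ contributes to the gradient on the segment from $z_{i-1}$ to $z_i$. The run stays on this segment, and each step multiplies its distance to $z_i$ by $1-\eta R^{-2i}$. It ends within $e^{-R/2}$ of $z_i$.

The true iterates stay in the unit ball, where $\|\nabla f-\nabla f_i\|\le2R^{-2i-2}$. Steps on $f_i$ are nonexpansive, so
$$\|w_{k_i}-z_i\|\le\|w_{k_{i-1}}-z_{i-1}\|+2t_i\cdot2R^{-2i-2}+e^{-R/2}\le\|w_{k_{i-1}}-z_{i-1}\|+\frac5R.$$
Summing gives $\|w_H-e_j\|\le5N/R+1/8\le1/4$.

*The probes.* Relabel $e_1,\dots,e_K$ as $e_\sigma$, $\sigma\in\{\pm1\}^n$. Probe $b\in[n]$ uses $f$, $w_0$ and
$$q_b(w)=\tfrac12-\operatorname{dist}\big(w,\{e_\sigma:\sigma_b=+1\}\big).$$
If $\|w-e_\sigma\|\le1/4$, then $\sigma_bq_b(w)\ge1/4$ for every $b$. The probes are therefore shattered, and Lemma 5.1 applies. ∎

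The previous bound for stable schedules, $O(H\log H)$, pays for each step size separately. Theorems 5.2–5.4 replace it with the exact order $\log\log H$.

### 5.2 Hyperparameter Generalization for Long Steps

Steps longer than $2$ can amplify small differences between iterates. We use this to store many bits in each step size and recover them later. Let $\operatorname{hub}:\mathbb R\to\mathbb R$ be the Huber function, defined by $\operatorname{hub}(0)=0$ and $\operatorname{hub}'(x)=\max\{-1,\min\{x,1\}\}$.

**Theorem 5.5.** Let $0<\gamma\le1$, and let $p$ be the least odd integer with $(1+\gamma/2)^p\ge400/\gamma^2$. Suppose $h,k\ge1$ and $H\ge h+(h+k)(p+1)$. There is a set of schedules in $[0,2+\gamma]^H$, differing only in their first $h$ steps, that shatters $hk$ one-dimensional probes. Each objective is a multiple of $\operatorname{hub}$.

*Proof.* We use objectives $\lambda\operatorname{hub}$ with $\lambda\in[1-\gamma/6,1]$.

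*A block that reads one bit.* A block is one step of size $1+\gamma/2$ followed by $p$ steps of size $2+\gamma$. Let $\Phi$ be the map it defines, and put
$$\beta=(1+\gamma/2)\lambda-1,\qquad\mu=(2+\gamma)\lambda-1,\qquad M=\beta\mu^p.$$
Then $\gamma/4\le\beta\le\gamma/2$, $\mu\ge1+\gamma/2\ge1+\beta$, and $M\ge100/\gamma$.

On $[-1,1]$, the short step multiplies by $-\beta$ and a long step multiplies by $-\mu$. If $0\le x\le(1+\beta)/M$, every long step of the block starts at a point of absolute value at most $(1+\beta)/\mu\le1$. Since $p$ is odd,
$$\Phi(x)=Mx\qquad\text{for }0\le x\le(1+\beta)/M. \tag{5}$$

Let $J_-=[0,1/2]$ and $J_+=[1,1+\beta]$. By (5), $\Phi(J_-)\supseteq[0,1+\beta]$. The short step maps $J_-$ onto $[-\beta/2,0]$ and maps $J_+$ onto the larger interval $[-\beta,0]$. Hence both $\Phi(J_-)$ and $\Phi(J_+)$ contain $J_-\cup J_+$. Taking successive preimages, for any signs $\sigma_1,\dots,\sigma_k$ we find $x\in J_-$ with
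$$\Phi^b(x)\in J_{\sigma_b}\qquad\text{for }b=1,\dots,k. \tag{6}$$

*A prefix that writes $h$ numbers.* Let $s=\gamma/(6h)$ and $\lambda_j=1-(j-\frac12)s$ for $j\in[h]$. We claim that, whenever all $|y_j|\le(\gamma/100)^h$, there are $\eta_1,\dots,\eta_h\in[1,6/5]$ with
$$\prod_{i=1}^h(1-\eta_i\lambda_j)=y_j\qquad\text{for all }j\in[h]. \tag{7}$$
Define
$$Q_0(\lambda)=\prod_j\Big(1-\frac\lambda{\lambda_j}\Big),\qquad Q(\lambda)=Q_0(\lambda)\left(1+\sum_j\frac{y_j\lambda}{\lambda_jQ_0'(\lambda_j)(\lambda-\lambda_j)}\right).$$
The function $Q$ is a polynomial of degree at most $h$, with $Q(0)=1$ and $Q(\lambda_j)=y_j$. We have
$$\lambda_j|Q_0'(\lambda_j)|\ge s^{h-1}(j-1)!\,(h-j)!\ge(s/2)^{h-1}(h-1)!.$$
At each point $\lambda=1-is$, $i=0,\dots,h$, all distances $|\lambda-\lambda_j|$ are at least $s/2$. Using $h!\ge(h/e)^h$ and $h^2\le3^h$, the sum in the definition of $Q$ has absolute value at most
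$$\Big(\frac\gamma{100}\Big)^h\frac{h^22^h}{s^hh!}\le\Big(\frac\gamma{100}\Big)^h\Big(\frac{36e}\gamma\Big)^h<1.$$
Thus $Q$ has the same alternating signs as $Q_0$ at these $h+1$ points. It has $h$ roots in $(1-\gamma/6,1)$, and their reciprocals satisfy (7).

*Shattering.* Write $\Phi_j$ and $M_j$ for $\Phi$ and $M$ when $\lambda=\lambda_j$. Probe $(j,b)\in[h]\times[k]$ has
$$f=\lambda_j\operatorname{hub},\qquad w_0=M_j^{-(k-b)},\qquad q(w)=w-3/4.$$
Given signs $(\sigma_{j,b})$, choose $x_j\in[0,1/2]$ satisfying (6) for $\Phi_j$ and the signs $\sigma_{j,1},\dots,\sigma_{j,k}$. Apply (7) with $y_j=x_jM_j^{-h}$. The schedule consists of this prefix, then $h+k$ blocks, then zero steps.

During the prefix the iterates stay in $[-1,1]$, because $|1-\eta_i\lambda_j|\le1$. Probe $(j,b)$ therefore ends the prefix at $x_jM_j^{-(h+k-b)}$. By (5), the next $h+k-b$ blocks bring it to $x_j$. The last $b$ blocks bring it to $\Phi_j^b(x_j)$. By (6), this point is at least $1$ if $\sigma_{j,b}=+1$, and at most $1/2$ otherwise. Hence $\sigma_{j,b}\,q(w_H)\ge1/4$. ∎

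For fixed $\gamma$, and $h$ up to a constant fraction of $H$, the theorem gives pseudo-dimension $\Omega(hH)$ with only $h$ hyperparameters. This is the product form of the upper bounds obtained by unrolling. Taking $h$ proportional to $H$ settles the case of full schedules.

**Theorem 5.6.** Let $a>2$ and $\gamma=\min\{1,a-2\}$. If $H\ge C\gamma^{-1}\log(2/\gamma)$, then
$$\frac c{\epsilon^2}\left(\frac{\gamma^2H^2}{\log^2(2/\gamma)}+\log\frac1\delta\right)\le T^*(H,a,\epsilon,\delta)\le\frac C{\epsilon^2}\left(H^2\log a+\log\frac1\delta\right).$$

*Proof.* In Theorem 5.5, $p=O(\gamma^{-1}\log(2/\gamma))$. Take $h=k=\lfloor H/(2p+3)\rfloor$ and apply Lemma 5.1 to obtain the lower bound.

The upper bound is a routine covering argument. By (3), every $G_\eta$ with $\eta\in[0,a]$ is $(a-1)$-Lipschitz. It also fixes $w^*$, so $\|g_k\|\le(a-1)^k$. Changing one step at a time gives
$$\|w_H(\eta)-w_H(\eta')\|\le H(a-1)^{H-1}\|\eta-\eta'\|_\infty.$$
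A grid of schedules then gives $N_T(u)\le(1+Ha^H/u)^H$. The integral $\int_0^1\sqrt{1+\log N_T(u)}\,du$ is $O(H\sqrt{\log a})$, and Theorem 2.1 completes the proof. ∎

**Remark 5.7** (On the width of the transition). The lower bound is uniform in $a$. For any fixed $b\in(0,1)$, the cap $a=2+H^{-b}$ already requires $\Omega(H^{2-2b}/\log^2H)$ tasks at constant accuracy. The cap $a=2$ requires only $O(\log\log H)$.

## 6 Discussion and Future Work

The stability limit $2/L$ of gradient descent is also a statistical threshold. Up to and including this limit, a full schedule can be learned from $\Theta(\log\log H)$ tasks at fixed accuracy. Any fixed larger cap raises the requirement to $\Theta(H^2)$.

Two gaps remain in the dependence on accuracy. We do not know whether a polylogarithmic term in $1/\epsilon$ is necessary for $a<2$, and we have not optimized the power of $\epsilon$ at $a=2$.

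Our results concern additive error in a Lipschitz validation loss, with exact gradients. They do not address the iteration-count cost of Gupta and Roughgarden (2017), stochastic gradients, or the running time of empirical risk minimization. It would also be interesting to restrict long-step schedules to those with a worst-case convergence guarantee. The schedules in Theorem 5.5 are not designed to converge, so that smaller class may be much easier to learn.

## Appendix A Generalization Guarantees at the Stability Threshold

To prove Theorem 5.3 we need a version of Lemma 4.2 that holds at $a=2$, and a description of long runs of steps equal to $2$. In both lemmas, $\|w_0-w^*\|\le1$.

**Lemma A.1.** Run gradient descent with steps in $[0,2]$ and the gradient flow $y$ from $w_0$. Then $\|w_k-y(\tau_k)\|\le C\Delta_0^{1/8}$, where $\tau_k=\sum_{i\le k}\eta_i$.

*Proof.* Let $v=\nabla f(y)$ and $z=y-v=G_1(y)$. Interpolate the iterates by $x=w-sg$ as in Lemma 4.2, where $w$ is the start of the current step, $g=\nabla f(w)$ and $0\le s\le\eta$. Both $x$ and $z$ are within distance $1$ of $w^*$.

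Inequality (2) says that $\langle g-v,w-g-z\rangle\ge0$. Since $x-z=(w-g-z)+(1-s)g$ and $\dot x-\dot z=-(g-v)+\dot v$,
$$\frac d{d\tau}\frac12\|x-z\|^2\le-(1-s)\langle g,g-v\rangle+2\|\dot v\|.$$

Let $\bar v$ be the value of $v$ at the end of the step. We have $0\le\int_0^\eta(1-s)\,ds\le\eta$ and $-\langle g,g-\bar v\rangle\le\|\bar v\|^2/4$. With $\bar v$ in place of $v$, the first term on the right therefore integrates to at most $\frac14\int\|v\|^2$ over the step. The replacement costs at most $\int\|\dot v\|$ over the step, because $\|g\|\le1$ and $\int_0^2|1-s|\,ds=1$. Summing over steps,
$$\frac12\|x-z\|^2\le\frac12\|v(0)\|^2+\frac14\int_0^\infty\|v\|^2+3\int_0^\infty\|\dot v\|.$$

The first two terms are $O(\Delta_0)$. For the last, Cauchy–Schwarz, Lemma 2.4 and integration by parts give
$$\Big(\int_0^\infty\|\dot v\|\Big)^2\le2\int_0^\infty(1+\tau)^{3/2}\|\dot v\|^2\le\|v(0)\|^2+\frac32\int_0^\infty(1+\tau)^{1/2}\|v\|^2\le C\sqrt{\Delta_0}.$$
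The final inequality uses Cauchy–Schwarz with $\int\|v\|^2\le\Delta_0$ and $\int(1+\tau)\|v\|^2\le1$. Thus $\|x-z\|\le C\Delta_0^{1/8}$. Also, $\|z-y\|=\|v\|\le\sqrt{2\Delta_0}$. ∎

**Lemma A.2.** Let $w_{r+1}=G_2(w_r)$ and $\beta\in(0,1)$. The set $\{0,\dots,H\}$ can be partitioned into at most $C\beta^{-4}\log H$ intervals such that $\|w_r-w_{r'}\|\le\beta$ whenever $r$ and $r'$ lie in the same interval and have the same parity.

*Proof.* Put $c_r=w_r-g_r$ and $\psi_r=\Delta_r-\frac12\|g_r\|^2\ge0$. Then $w_r=c_r+g_r$ and $w_{r+1}=c_r-g_r$. We control the center $c_r$ and the oscillation $g_r$ separately. Rearranging (1) gives
$$B(r,s):=\psi_r-\psi_s-\langle g_s,c_r-c_s\rangle\ge0. \tag{8}$$
For every point $z$,
$$\|w_s-z\|^2-\|w_{s+1}-z\|^2=4\langle g_s,c_s-z\rangle. \tag{9}$$
Inequality (1) with $y=w^*$ gives $\psi_s\le\langle g_s,c_s-w^*\rangle$. By (9), $\sum_s\psi_s\le1/4$.

*The partition.* Let $\omega=c\beta^4$. The sequence
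$$A_r=1-\|g_r\|^2+\sum_{s\le r}\psi_s$$
is non-decreasing and lies in $[0,5/4]$. Group the indices by $\lfloor A_r/\omega\rfloor$, and make the first index of each group a singleton. This leaves $O(1/\omega)$ intervals $I$. On each of them, $\sum_{r\in I}\psi_r\le\omega$ and $\|g_r\|^2$ varies by at most $\omega$.

Renumber such an interval to start at $1$, and split it into the nonempty sets $J=I\cap[m,2m)$ for $m=1,2,4,\dots$. There are $O(\omega^{-1}\log H)$ intervals in total. Fix one such $J$.

*The centers are close.* Choose $s\in\{1,\dots,m\}$ with $\psi_s\le\omega/m$. By (8) and (9), each step increases the squared distance to $c_s$ by at most $4\psi_s$. For $t\in J$, both $\|w_t-c_s\|^2$ and $\|w_{t+1}-c_s\|^2$ are therefore at most $\|g_s\|^2+8\omega$. Their average is $\|c_t-c_s\|^2+\|g_t\|^2$. Hence $\|c_t-c_s\|^2\le9\omega$, and the centers indexed by $J$ have diameter at most $6\sqrt\omega$.

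*The oscillations are close.* Let $\bar c$ be the mean of these centers, and write $J=\{i,\dots,j\}$. By (9),
$$\frac1{|J|}\sum_{s\in J}\sum_{r\in J}B(r,s)=\sum_{s\in J}\langle g_s,c_s-\bar c\rangle=\frac14\big(\|c_i-\bar c+g_i\|^2-\|c_j-\bar c-g_j\|^2\big)\le C\sqrt\omega.$$
Now fix $s\in J$ with $\sum_{r\in J}B(r,s)\le C\sqrt\omega$. Since $g_r+g_{r+1}=c_r-c_{r+1}$, the definition of $B$ gives
$$|\langle g_s,g_r+g_{r+1}\rangle|\le\psi_r+\psi_{r+1}+B(r,s)+B(r+1,s).$$
For $t\in J$, put $d_t=(-1)^{t-s}g_t-g_s$. Summing the last bound between $s$ and $t$ yields $|\langle g_s,d_t\rangle|\le C\sqrt\omega$. Consequently,
$$\|d_t\|^2=\|g_t\|^2-\|g_s\|^2-2\langle g_s,d_t\rangle\le C\sqrt\omega.$$
Iterates in $J$ of equal parity thus differ by at most $C\omega^{1/4}$. This is at most $\beta$ if the constant in the definition of $\omega$ is small enough. ∎

The intervals in Lemma A.2 depend on the task. We therefore fix the noise and count their endpoints across the sample, much as one counts branch conditions in a Goldberg–Jerrum argument.

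*Proof of Theorem 5.3.* Fix $T$ tasks and $u\in(0,1/2)$.

*Adding and fixing the noise.* Let $\kappa=1/\lceil u^{-2}\rceil$. Round each step independently and without bias to an adjacent point of the grid $\{0,\kappa,\dots,2\}$. Call a grid point *interior* if it is neither $0$ nor $2$. Interior points have $\chi\ge\kappa$.

At least one of any two adjacent grid points is interior. If it is chosen with probability $q$, then
$$V_k=\kappa^2q(1-q)\le\kappa\,\mathbb E\chi(\tilde\eta_k).$$
Lemmas 4.1 and 2.3(b) give $\mathbb E\|\tilde w_H-w_H\|^2\le\kappa\le u^2$. As in Theorem 4.3, every schedule is therefore within root-mean-square loss distance $u$ of a grid schedule on the $T$ tasks.

*Shortening the run.* Let $M=\lceil u^{-8}/\kappa\rceil=O(u^{-10})$. After $M$ interior steps, Lemma 2.3(c) gives $\Delta\le u^8$. By Lemma A.1, the rest of the run can be replaced by the flow with error $O(u)$. By Lemma 2.4, the flow time can then be rounded to one of $O(u^{-1}\log H)$ values with a further error $u$.

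After deleting zero steps, the part before the flow consists of $M$ stages. Each stage is a run of between $0$ and $H$ steps of size $2$, followed by one grid step. If there are fewer than $M$ interior steps, we pad with zero steps and empty runs and use flow time zero.

*Counting behaviors.* Put $\beta=u/M$. We construct sets $\mathcal S_0,\dots,\mathcal S_M$ of $T$-tuples of points, with each entry within distance $1$ of its task's minimizer. They will have the following property: for any choice of the first $j$ stages, the resulting $T$ iterates are entrywise within $j\beta$ of a tuple in $\mathcal S_j$.

Let $\mathcal S_0$ contain the tuple of initial points. For a tuple in $\mathcal S_{j-1}$, apply Lemma A.2 to each entry. The $T$ partitions have a common refinement with at most $CT\beta^{-4}\log H$ intervals. From each interval, choose one run length of each parity that occurs in it. Apply each chosen run to the tuple, followed by each possible grid step, and put the resulting tuples in $\mathcal S_j$.

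All steps are nonexpansive, so the approximation error grows by at most $\beta$. Moreover,
$$|\mathcal S_j|\le|\mathcal S_{j-1}|\cdot CT\beta^{-4}\kappa^{-1}\log H.$$
Finally, apply the flow to each tuple in $\mathcal S_M$ for each rounded time. The flow is also nonexpansive, so the resulting loss vectors form a cover at radius $Cu$. Thus
$$\log N_T(Cu)\le Cu^{-10}\log\frac{T\log H}u.$$

Take $u=c\epsilon$, and apply Theorem 2.1 with $\alpha$ equal to the radius of this cover. Since covering numbers are non-increasing in the radius, the uniform deviation is at most $\epsilon/2$ once
$$T\ge C\epsilon^{-12}\log\frac{T\log H}\epsilon\qquad\text{and}\qquad T\ge C\epsilon^{-2}\log\frac1\delta.$$
Both inequalities hold for the number of tasks stated in Theorem 5.3. ∎
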